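\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\abs}{\operatorname{abs}}

\title{LSTM Neural Networks: Input to State Stability\\ and Width-Independent Spectral Norm Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Input-to-State Stability (ISS) of Long Short Term Memory (LSTM) networks with respect to a bounded input and to the candidate bias. The available ISS conditions bound the gates through absolute row sums of the weights, and can be exponentially conservative in the square root of the width. A new sufficient condition is given, which only involves the recurrent matrices and the steady states of single cells. It strictly contains the conditions of Bonassi et al., Terzi et al., De Carli et al., and Yoshihara et al. It also yields a necessary and sufficient test for the ISS of all networks, of any width, that obey given strict bounds on the spectral norms of the recurrent matrices and given upper bounds on the gate biases, provided that the forget and input bias bounds are at least $-1$. Two closed-form conditions follow. In particular, a network with zero gate biases is ISS if its stacked recurrent matrix has spectral norm less than $2$, and this constant is optimal.
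\end{abstract}

\noindent\textbf{Keywords:} LSTM, Input to State Stability, Spectral Norm, Dissipativity.

\section{Introduction}\label{sec:intro}
Long Short Term Memory (LSTM) networks \citep{hochreiter} are a standard model class for nonlinear system identification and predictive control. When the plant is stable, its model is expected to be stable too. This calls for conditions on the weights that can be checked after training or imposed during it.

Global asymptotic stability of LSTMs has been studied by \citet{deka}, and contractivity by \citet{miller}. A sufficient condition for Input-to-State Stability (ISS) was obtained by \citet{bonassi20}. Further conditions, based on the $2$-norm and on the $\infty$-norm of the candidate matrix, are due to \citet{terzi} and \citet{decarli}, and the former has been relaxed by \citet{yoshihara} through a nested sequence of invariant boxes. Deep networks are treated by \citet{bonassi23}.

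These four ISS conditions replace each gate by an upper bound valid on a box. For a dense matrix of size $n_x$ and spectral norm one, the absolute row sums can be as large as $\sqrt{n_x}$. The bound on the forget gate is then exponentially close to one, and hardly any recurrent feedback is allowed. Analyses of random networks \citep{can,fioratti} suggest stability thresholds that do not deteriorate with the width, but they rely on linearization or on mean-field limits and do not give global guarantees.

This paper removes the dependence on the width. Its starting point is that, under a concavity assumption on the gates, any trajectory of a cell started at rest is dominated by a family of steady states which use no more energy in any of the four driving signals (Lemma~\ref{lem:rearr}). Two main results follow. The first is a sufficient condition for ISS (Theorem~\ref{thm:ISS}) which contains the four conditions above, and which on an explicit family of networks enlarges the certified gain by a factor $e^{\Omega(\sqrt{n_x})}$. The second is an exact description of the bounds on spectral norms and biases that guarantee ISS at every width (Theorem~\ref{thm:exact}). It requires the upper bounds on the forget and input biases to be at least $-1$, which is automatic when biases are bounded in absolute value. Exactness refers to the class of networks obeying the bounds; for an individual network the conditions are only sufficient.

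Several classical ideas are used. Lemma~\ref{lem:rearr} is a nonlinear counterpart of the fact that a positive linear system attains its gain at zero frequency \citep{rantzer}, and its proof is an exchange argument in the spirit of rearrangement inequalities \citep{lorentz}. Steady-state maps are also central to the small-gain theory of monotone systems \citep{angeli}, although LSTMs are in general not monotone. Cells are interconnected through diagonal multipliers as in \citet{moylan}, and necessity is obtained by convex separation, as for the lossless S-procedure \citep{megretski}.

\medskip\noindent
\textbf{Notation}: The symbol $|\cdot|_p$ stands for the $p$-norm of a vector and for the induced norm of a matrix, $\abs(\cdot)$ for the entrywise absolute value, $\circ$ for the entrywise product, and $\mathbf 1$ for a vector of ones. We write $\R_+=[0,\infty)$, $\|\mathbf u\|_\infty=\sup_k|u(k)|_2$, $x^+=x(k+1)$, and $|v|_P=(v^TPv)^{1/2}$ for $P\succ0$. The functions $\sigma(t)=1/(1+e^{-t})$ and $\tanh$ act entrywise. The index $a$ ranges over $\{f,i,c,o\}$, unless it is restricted to the set of gates $\mathcal G=\{f,i,o\}$.

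\section{LSTM networks}\label{sec:model}
\subsection{State space form}
We adopt the model of \citet{bonassi20}, with $n_x$ cells:
\begin{subequations}\label{eq:lstm}
\begin{align}
x^+&=\sigma(W_fu+U_f\xi+b_f)\circ x+\sigma(W_iu+U_i\xi+b_i)\circ\tanh(W_cu+U_c\xi+b_c),\\
\xi^+&=\sigma(W_ou+U_o\xi+b_o)\circ\tanh(x^+),\\
y&=C\xi+b_y .
\end{align}
\end{subequations}
The state is $\chi=[x^T\ \xi^T]^T\in\R^{2n_x}$ and the input $u$ takes values in $\mathcal U=[-1,1]^{n_u}$. Whatever the initial state, $\xi(k)\in\Xi=(-1,1)^{n_x}$ for $k\ge1$. For $u\in\mathcal U$ and $\xi\in\Xi$, the entries of gate $a\in\mathcal G$ do not exceed
\[
\bs_a=\sigma\big(|[\,W_a\ \ U_a\ \ b_a\,]|_\infty\big)\in[\tfrac12,1).
\]
As in the earlier works, the candidate bias $b_c$ is regarded as a constant input. The network is called \emph{unforced} when $u=0$ and $b_c=0$.

\subsection{Stability analysis}
\begin{definition}[ISS]
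Network \eqref{eq:lstm} is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma_u,\gamma_b\in\mathcal K_\infty$ such that
\[
|\chi(k)|_2\le\beta(|\chi_0|_2,k)+\gamma_u(\|\mathbf u\|_\infty)+\gamma_b(|b_c|_2)
\]
for all $k\ge0$, all initial states $\chi_0\in\R^{2n_x}$, all $b_c\in\R^{n_x}$, and all input sequences with values in $\mathcal U$. It is \emph{exponentially ISS} if $\gamma_u,\gamma_b$ can be taken linear and $\beta(s,k)=M\rho^ks$, with $\rho\in(0,1)$.
\end{definition}

Each of the following conditions is known to be sufficient for ISS:
\begin{subequations}\label{eq:old}
\begin{align}
&(1+\bs_o)\,\bs_f<1\ \text{ and }\ (1+\bs_o)\,\bs_i\,|U_c|_1<1 &&\text{\citep{bonassi20}},\label{eq:old1}\\
&\bs_f+\bs_o\,\bs_i\,|U_c|_2<1 &&\text{\citep{terzi}},\label{eq:old2}\\
&\bs_f+\bs_i\,|U_c|_\infty<1 &&\text{\citep{decarli}}.\label{eq:old3}
\end{align}
\end{subequations}
\citet{yoshihara} relax \eqref{eq:old2} by using smaller constants $\bs_a^{(m)}$, recalled in Appendix~\ref{app:old}. Here, instead, each gate is bounded by a function of the signal that drives it.

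\begin{definition}[Envelope]
A triple $\phi$ of functions $\phi_f,\phi_i,\phi_o:\R_+\to(0,1)$ is \emph{admissible} if $t\mapsto\phi_f(\sqrt t)$ and $t\mapsto\phi_i(\sqrt t)^2$ are concave. Its \emph{steady-state map} is
\[
\Phi(z)=\phi_o(z_o)\tanh\left(\frac{\phi_i(z_i)\tanh z_c}{1-\phi_f(z_f)}\right),\qquad z=(z_f,z_i,z_c,z_o)\in\R_+^4 .
\]
An admissible triple is an \emph{envelope} of cell $j$ on a set $\Omega\subseteq\Xi$ if
\[
\sigma\big((U_a\xi+b_a)_j\big)\le\phi_a\big(|(U_a\xi)_j|\big)\qquad\text{for all }\xi\in\Omega,\ a\in\mathcal G .
\]
The set $\Omega$ is \emph{absorbing} if it is a neighborhood of $0$ and every unforced trajectory satisfies $\xi(k)\in\Omega$ for all large $k$.
\end{definition}

The set $\Omega=\Xi$ is always absorbing. Constant triples are admissible, and the entrywise minimum of two envelopes is an envelope. The next two lemmas, proved in Appendix~\ref{app:lemmas}, give the main example and the key property of admissible triples.

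\begin{lemma}\label{lem:sigmoid}
If $\bar b_f,\bar b_i\ge-1$ and $\bar b_o\in\R$, the triple $\phi_a(t)=\sigma(\bar b_a+t)$ is admissible. Hence it is an envelope on $\Xi$ of every cell $j$ with $(b_a)_j\le\bar b_a$ for all $a\in\mathcal G$.
\end{lemma}

\begin{lemma}[Reduction to steady states]\label{lem:rearr}
Let $\phi$ be admissible and let $z(0),\dots,z(T-1)\in\R_+^4$. Set $v(0)=0$ and
\begin{align*}
v(k+1)&=\phi_f(z_f(k))\,v(k)+\phi_i(z_i(k))\tanh z_c(k),\\
\eta(k+1)&=\phi_o(z_o(k))\tanh v(k+1).
\end{align*}
Then there exist $\bar z(1),\dots,\bar z(T)\in\R_+^4$ such that
\[
\eta(k)\le\Phi(\bar z(k))\ \text{ for }k=1,\dots,T,\qquad
\sum_{k=1}^{T}\bar z_a(k)^2\le\sum_{k=0}^{T-1}z_a(k)^2\ \text{ for every }a .
\]
\end{lemma}

We can now state the first main result, which is proved in Appendix~\ref{app:ISS}.

\begin{theorem}\label{thm:ISS}
Let each cell $j$ of \eqref{eq:lstm} have an envelope, with steady-state map $\Phi_j$, on a common absorbing set $\Omega$. Suppose that there are diagonal matrices $P\succ0$ and $\Lambda_f,\Lambda_i,\Lambda_c,\Lambda_o\succeq0$ such that
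\begin{subequations}\label{eq:cond}
\begin{align}
P_{jj}\,\Phi_j(z)^2&\le\sum_a(\Lambda_a)_{jj}\,z_a^2\qquad\text{for all }z\in\R_+^4,\ j=1,\dots,n_x,\label{eq:cell}\\
\sum_aU_a^T\Lambda_aU_a&\prec P .\label{eq:lmi}
\end{align}
\end{subequations}
Then \eqref{eq:lstm} is exponentially ISS, for every choice of the input weights $W_a$.
\end{theorem}

The earlier conditions correspond to a special choice of envelopes and multipliers, as shown in Appendix~\ref{app:old}.

\begin{proposition}\label{prop:old}
If one of the conditions \eqref{eq:old} holds, or if \eqref{eq:old2} holds with the constants $\bs_a^{(m)}$ for some $m$, then the hypotheses of Theorem~\ref{thm:ISS} hold with constant envelopes and $\Lambda_f=\Lambda_i=\Lambda_o=0$.
\end{proposition}

\begin{remark}
For fixed envelopes, \eqref{eq:cond} is a convex feasibility problem in $(P,\Lambda_a)$. It consists of one linear matrix inequality and, for each cell, a family of linear inequalities in five unknowns. Nonzero multipliers $\Lambda_f,\Lambda_i,\Lambda_o$ account for the fact that a state of limited energy cannot open all the gates at once.
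\end{remark}

\section{Spectral norm conditions}\label{sec:spectral}
Given positive numbers $g_f,g_i,g_c,g_o$ and real numbers $\bar b_f,\bar b_i,\bar b_o$, let $\mathcal N(g,\bar b)$ be the class of all networks \eqref{eq:lstm}, with any $n_x$, $n_u$ and $W_a$, such that $|U_a|_2<g_a$ for every $a$ and
\begin{equation}\label{eq:bias}
(b_a)_j\le\bar b_a\qquad\text{for all }a\in\mathcal G,\ j=1,\dots,n_x .
\end{equation}
The steady-state map of the triple in Lemma~\ref{lem:sigmoid} is
\begin{equation}\label{eq:Phib}
\Phi_{\bar b}(z)=\sigma(\bar b_o+z_o)\tanh\Big(\big(1+e^{\bar b_f+z_f}\big)\,\sigma(\bar b_i+z_i)\tanh z_c\Big).
\end{equation}
This function of four variables decides the stability of the whole class. The results of this section are proved in Appendices~\ref{app:exact} and~\ref{app:cor}.

\begin{theorem}\label{thm:exact}
Let $\bar b_f,\bar b_i\ge-1$. The following statements are equivalent.
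\begin{enumerate}
\item[(i)] Every network in $\mathcal N(g,\bar b)$ is exponentially ISS.
\item[(ii)] Every network in $\mathcal N(g,\bar b)$ is ISS.
\item[(iii)] No unforced network in $\mathcal N(g,\bar b)$ has a nonzero equilibrium.
\item[(iv)] There exists $\lambda\in\R_+^4$ such that
\[
\sum_a\lambda_ag_a^2\le1\qquad\text{and}\qquad\Phi_{\bar b}(z)^2\le\sum_a\lambda_az_a^2\quad\text{for all }z\in\R_+^4 .
\]
\end{enumerate}
\end{theorem}

Thus, as the norm bounds grow, unforced oscillations or chaos cannot appear in the class before a second equilibrium does.

\begin{remark}
When (iv) fails, the proof constructs a network with $b_a=\bar b_a\mathbf 1$, $a\in\mathcal G$, that violates (iii). The theorem therefore also holds if \eqref{eq:bias} is replaced by $|b_a|_\infty\le\bar b_a$, for all $\bar b_f,\bar b_i,\bar b_o\ge0$.
\end{remark}

Closed-form conditions are more convenient as training constraints. The first one has the same form as \eqref{eq:old2}, with spectral norms in place of row sums and without input weights.

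\begin{corollary}\label{cor:separate}
Assume \eqref{eq:bias} with $\bar b_f,\bar b_i\ge-1$. Network \eqref{eq:lstm} is exponentially ISS if
\begin{equation}\label{eq:separate}
\sigma\big(\bar b_f+|U_f|_2\big)+\sigma\big(\bar b_o+|U_o|_2\big)\,\sigma\big(\bar b_i+|U_i|_2\big)\,|U_c|_2<1 .
\end{equation}
\end{corollary}

Note that $\sigma(\bar b_a+|U_a|_2)$ is in general not an upper bound on gate $a$, since an entry of $U_a\xi$ can be close to $\sqrt{n_x}\,|U_a|_2$. In the second condition the gates are evaluated at the bias bounds alone. Let $U=[\,U_f^T\ U_i^T\ U_c^T\ U_o^T\,]^T$, and let $W$ be stacked in the same way.

\begin{corollary}\label{cor:stacked}
Assume \eqref{eq:bias} with $\bar b_f,\bar b_i,\bar b_o\ge0$, and let $\Gamma_0=\sigma(\bar b_o)\sigma(\bar b_i)/(1-\sigma(\bar b_f))$. Suppose that $\Gamma_0|U|_2<1$, that is,
\begin{equation}\label{eq:stacked}
\sigma(\bar b_f)+\sigma(\bar b_o)\,\sigma(\bar b_i)\,|U|_2<1 .
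\end{equation}
Then \eqref{eq:lstm} is exponentially ISS and, for $\chi_0=0$ and every $T\ge1$,
\begin{equation}\label{eq:energy}
\sum_{k=1}^{T}|\xi(k)|_2^2\le\left(\frac{\Gamma_0}{1-\Gamma_0|U|_2}\right)^{2}\ \sum_{k=0}^{T-1}\big(|Wu(k)|_2+|b_c|_2\big)^2 .
\end{equation}
The threshold is optimal: for every $\nu>1/\Gamma_0$, some network satisfying \eqref{eq:bias} and $|U|_2=\nu$ is not ISS.
\end{corollary}

\section{Examples}\label{sec:examples}
The four earlier conditions depend on $U_f$ only through $\abs(U_f)$. Our first example measures the loss incurred by every test of this kind. Let $n_x$ be a power of two, let $H$ be an orthogonal Hadamard matrix, with entries $\pm n_x^{-1/2}$, and take
\[
U_f=H,\qquad U_c=\nu I\ \ (\nu>0),\qquad U_i=U_o=0,\qquad b_f=b_i=b_o=0 .
\]
Since $|U|_2=\sqrt{1+\nu^2}$ and $\Gamma_0=1/2$, Corollary~\ref{cor:stacked} gives ISS for all $\nu<\sqrt3$. For $\nu>2$ the network is not ISS, because its unforced linearization at the origin has the eigenvalue $1/2+\nu/4>1$.

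Now replace $U_f$ by $\abs(H)$ and let $6e^{-\sqrt{n_x}/4}\le\nu\le2$. The unforced network has an equilibrium with $\xi=h\mathbf 1$ whenever $h$ is a fixed point of
\[
\psi(h)=\tfrac12\tanh\Big(\tfrac12\big(1+e^{\sqrt{n_x}\,h}\big)\tanh(\nu h)\Big).
\]
As $\tanh(\nu/4)\ge\nu/5$, we have $\psi(1/4)\ge\frac12\tanh(3/5)>1/4$, while $\psi(1/2)<1/2$. A positive fixed point exists, so the modified network is not ISS. Consequently, a valid test that depends on $U_f$ only through $\abs(U_f)$ can certify the original network only if $\nu<6e^{-\sqrt{n_x}/4}$. For $n_x=1024$ this bound is about $0.002$, whereas the range certified here is $\nu<\sqrt3$. In particular, Theorem~\ref{thm:ISS} is strictly more general than the conditions in Proposition~\ref{prop:old}.

As a second example, consider two common initializations. In the orthogonal one with unit forget bias, $U^TU=I$, $b_f=\mathbf 1$ and $b_i=b_o=0$. The left-hand side of \eqref{eq:stacked} equals $\sigma(1)+1/4<0.982$. Every such network is therefore exponentially ISS, at every width.

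In the uniform initialization, the entries of $U$ are independent and uniform on $[-n_x^{-1/2},n_x^{-1/2}]$, and the biases are at most $2n_x^{-1/2}$ in absolute value. By \citet{yin}, a $4n\times n$ matrix $X$ with i.i.d.\ entries drawn from a fixed centered law with variance $s^2$ and finite fourth moment satisfies $n^{-1/2}|X|_2\to3s$ in probability. Hence $|U|_2\to\sqrt3$, and the left-hand side of \eqref{eq:stacked} tends to $1/2+\sqrt3/4<0.934$. The network is thus exponentially ISS with probability tending to one as $n_x\to\infty$. By the law of large numbers, also with probability tending to one, $|U_f|_\infty$ and $|U_c|_\infty$ exceed $\sqrt{n_x}/3$ and $|U_c|_2\ge1/2$, so that all the conditions \eqref{eq:old} fail.

\section{Conclusions}
The ISS analysis of LSTM networks has been reduced to a steady-state inequality for each cell and one linear matrix inequality. The resulting condition contains the four earlier ones and has closed-form consequences that do not depend on the width. It is exact for classes defined by spectral norms and bias bounds, provided that the forget and input bias bounds are at least $-1$. Exactness for more negative bounds, and the extension to incremental ISS, are left open.

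\appendix
\section{Proofs of Lemmas \ref{lem:sigmoid} and \ref{lem:rearr}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:sigmoid}]
Let $b\ge-1$, $m\in\{1,2\}$, $q=\sqrt t>0$ and $s=\sigma(b+q)$. The derivative of $\sigma(b+\sqrt t)^m$ with respect to $t$ is $ms^m(1-s)/(2q)$. The logarithmic derivative of this expression with respect to $q$ is
\[
m(1-s)-s-1/q\ \le\ 2-3s-1/q .
\]
Since $s\ge\sigma(q-1)$, on the intervals $(0,\frac12]$, $[\frac12,1]$, $[1,2]$, $[2,\infty)$ the value $s$ is at least $0$, $\frac13$, $\frac12$, $\frac23$, respectively. Hence $2-3s$ is at most $2$, $1$, $\frac12$, $0$, and in each case $2-3s\le1/q$. This proves concavity. The envelope property holds because $\sigma$ is increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rearr}]
For a \emph{budget} $e=(e_f,e_i,e_c)\in\R_+^3$ define
\[
A(e)=\phi_f(\sqrt{e_f}),\qquad B(e)=\phi_i(\sqrt{e_i})\tanh\sqrt{e_c}.
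\]
The function $A$ is concave by assumption. The function $t\mapsto\tanh^2\sqrt t$ is concave, since its derivative $(\tanh q)/(q\cosh^2q)$ decreases in $q=\sqrt t$. Thus $B$ is the geometric mean of two nonnegative concave functions, and is concave too. For $v,w\ge0$, write $v\xrightarrow{e}w$ if $w\le A(e)v+B(e)$.

\smallskip
\emph{Exchange step.} We claim that if $v,w\in[0,m]$ and $v\xrightarrow{e}m\xrightarrow{e'}w$, then there are budgets $\bar e,\tilde e$ such that
\[
\bar e+\tilde e=e+e',\qquad m\xrightarrow{\bar e}m,\qquad v\xrightarrow{\tilde e}w .
\]
Let $A,B$ and $A',B'$ denote the values at $e$ and $e'$, so that $Av+B\ge m$ and $A'm+B'\ge w$. If $A'm+B'\ge m$, take $\bar e=e'$ and $\tilde e=e$. Assume from now on that $A'm+B'<m$.

Suppose first that $A\ge A'$. Since $Am+B\ge Av+B\ge m$, there is $\theta\in[0,1]$ with
\[
\theta(Am+B)+(1-\theta)(A'm+B')=m .
\]
Set $\bar e=\theta e+(1-\theta)e'$ and $\tilde e=(1-\theta)e+\theta e'$. Concavity gives $m\xrightarrow{\bar e}m$, and
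\begin{align*}
A(\tilde e)v+B(\tilde e)&\ge(1-\theta)(Av+B)+\theta(A'v+B')\\
&=(Av+B)+(A'm+B')-m+\theta(A-A')(m-v)\ \ge\ w .
\end{align*}

Suppose now that $A<A'$. Since $A'm+B\ge Av+B\ge m$, there is $\theta\in[0,1]$ with
\[
A'm+\theta B+(1-\theta)B'=m .
\]
Set $\bar e_f=e'_f$ and $\tilde e_f=e_f$, and define the other two components of $\bar e$ and $\tilde e$ by the same convex combinations as before. Recall that $A(\cdot)$ depends only on the first component and $B(\cdot)$ only on the other two. Hence $m\xrightarrow{\bar e}m$, and
\[
A(\tilde e)v+B(\tilde e)\ge Av+(1-\theta)B+\theta B'=(Av+B)+(A'm+B')-m\ge w .
\]
This proves the claim.

\smallskip
\emph{Iteration.} Consider the chain $0=v(0)\to v(1)\to\dots\to v(T)\to0$. For $k<T$, the arrow leaving $v(k)$ has budget $(z_f(k)^2,z_i(k)^2,z_c(k)^2)$; the last arrow has budget zero. Choose an interior node $v(k)$ of largest value and apply the claim to it and to its two neighbors. This removes the node from the chain, joins its neighbors by a new arrow, and produces a loop $v(k)\xrightarrow{\bar e(k)}v(k)$. The sum of the budgets of all arrows and loops is unchanged.

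After $T$ such steps, each of $v(1),\dots,v(T)$ has a loop, and only an arrow $0\to0$ with nonnegative budget remains. Thus $\sum_k\bar e(k)$ is entrywise at most the initial total budget. Each loop gives $v(k)\le B(\bar e(k))/(1-A(\bar e(k)))$. The lemma follows with $\bar z_a(k)=\sqrt{\bar e_a(k)}$ for $a=f,i,c$, and $\bar z_o(k)=z_o(k-1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:ISS}}\label{app:ISS}
\emph{Step 1: energy estimate.} By \eqref{eq:lmi}, there is $\mu\in(0,1)$ with $\sum_aU_a^T\Lambda_aU_a\preceq\mu^2P$. Consider an unforced trajectory with $\xi(0),\dots,\xi(T-1)\in\Omega$. For each cell $j$, let $v_j,\eta_j$ be the sequences of Lemma~\ref{lem:rearr} generated by its envelope and by $z_a(k)=|(U_a\xi(k))_j|$. Applying the lemma and \eqref{eq:cell} to each cell, and summing over $j$,
\begin{equation}\label{eq:eta}
\sum_{k=1}^T|\eta(k)|_P^2\le\sum_{k=0}^{T-1}\sum_a\xi(k)^TU_a^T\Lambda_aU_a\,\xi(k)\le\mu^2S^2,\qquad S=\Big(\sum_{k=0}^T|\xi(k)|_P^2\Big)^{1/2}.
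\end{equation}
For $k<T$, the gates are bounded by their envelopes, and the forget gate is also bounded by $\bs_f$. Induction on $k$ then gives $|x_j(k)|\le v_j(k)+\bs_f^k|x_j(0)|$ for $k\le T$. Since $\tanh$ is increasing and $1$-Lipschitz,
\[
|\xi_j(k)|\le\eta_j(k)+\bs_f^k|x_j(0)|,\qquad k=1,\dots,T .
\]
As $P$ is diagonal, the triangle inequality and \eqref{eq:eta} yield
\[
S\le|\xi(0)|_P+\mu S+\frac{|x(0)|_P}{1-\bs_f}.
\]
Moreover, $|x(k+1)|_2\le\bs_f|x(k)|_2+|U_c|_2|\xi(k)|_2$ for $k<T$. Hence $X=(\sum_{k=0}^T|x(k)|_2^2)^{1/2}$ satisfies
\[
X\le|x(0)|_2+\bs_fX+|U_c|_2\,|P^{-1/2}|_2\,S .
\]
Solving these two inequalities, we find $K>1$, independent of $T$ and $\chi_0$, such that
\begin{equation}\label{eq:l2}
\xi(0),\dots,\xi(T-1)\in\Omega\quad\Longrightarrow\quad\sum_{k=0}^T|\chi(k)|_2^2\le K|\chi_0|_2^2 .
\end{equation}

\emph{Step 2: the unforced network.} Choose $r>0$ such that $\Omega$ contains the closed ball of radius $r\sqrt K$ centered at $0$. If $|\chi_0|_2\le r$, then \eqref{eq:l2} and induction on $T$ show that $\xi(k)\in\Omega$ for all $k$. By time invariance, the tails $E_k=\sum_{l\ge k}|\chi(l)|_2^2$ satisfy $E_k\le K|\chi(k)|_2^2=K(E_k-E_{k+1})$. Therefore
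\begin{equation}\label{eq:local}
|\chi(k)|_2^2\le K(1-1/K)^k|\chi_0|_2^2\qquad\text{whenever }|\chi_0|_2\le r .
\end{equation}
Since $\Omega$ is absorbing, \eqref{eq:l2} also shows that every unforced trajectory tends to $0$.

Let $F$ be the unforced transition map, $R=2\sqrt{n_x}/(1-\bs_f)$, and $\mathcal B=\{\chi:|\chi|_2\le2R\}$. The open sets $\{\chi:|F^k(\chi)|_2<r\}$, $k\ge0$, cover $\mathcal B$. By compactness, those with $k\le k_0$ suffice, for some $k_0$. As $F$ is smooth and $F(0)=0$, there is $L_0$ with $|F^k(\chi)|_2\le L_0|\chi|_2$ for all $k\le k_0$ and $\chi\in\mathcal B$. By \eqref{eq:local}, $|F^N(\chi)|_2^2\le KL_0^2(1-1/K)^{N-k_0}|\chi|_2^2$ on $\mathcal B$ for $N\ge k_0$. We can thus fix $N\ge1$ such that
\begin{equation}\label{eq:half}
|F^N(\chi)|_2\le\tfrac12|\chi|_2\qquad\text{for all }\chi\in\mathcal B .
\end{equation}

\emph{Step 3: inputs.} Consider now any trajectory, and let $d=\|\mathbf u\|_\infty+|b_c|_2$. We have $|x_j(1)|\le|x_j(0)|+1$, while $\xi(k)\in\Xi$ and $|x_j(k+1)|\le\bs_f|x_j(k)|+1$ for $k\ge1$. Since $\bs_f\ge1/2$,
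\begin{equation}\label{eq:apriori}
|\chi(k)|_2\le2\bs_f^k|\chi_0|_2+R\qquad\text{for all }k\ge0 .
\end{equation}
If $d\ge1$, then $R\le Rd$ and \eqref{eq:apriori} is an estimate of the required form.

Let $d<1$, and let $k_1\ge0$ be the first time at which $2\bs_f^{k_1}|\chi_0|_2\le R$. By \eqref{eq:apriori}, $\chi(k)\in\mathcal B$ for $k\ge k_1$. For $1\le k\le k_1$ we have $R<2\bs_f^{k-1}|\chi_0|_2\le4\bs_f^k|\chi_0|_2$, so that
\begin{equation}\label{eq:early}
|\chi(k)|_2\le6\bs_f^k|\chi_0|_2\qquad\text{for }0\le k\le k_1 .
\end{equation}
The transition maps over at most $N$ steps are smooth functions of the state, the inputs and $b_c$. They are therefore Lipschitz on compact sets, and they vanish at zero. In view of \eqref{eq:half}, there is $L$, depending only on the network, such that for $k\ge k_1$ and $0\le l<N$
\[
|\chi(k+N)|_2\le\tfrac12|\chi(k)|_2+Ld,\qquad|\chi(k+l)|_2\le L\big(|\chi(k)|_2+d\big).
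\]
It follows that, for all $m\ge0$ and $0\le l<N$,
\[
|\chi(k_1+mN+l)|_2\le L\,2^{-m}|\chi(k_1)|_2+L(2L+1)\,d .
\]
Let $\rho=\max\{\bs_f,2^{-1/N}\}<1$, so that $2^{-m}\le2\rho^{mN+l}$. Combining the last estimate with \eqref{eq:apriori} and \eqref{eq:early}, in all cases
\[
|\chi(k)|_2\le\max\{6,12L\}\,\rho^k|\chi_0|_2+\max\{R,L(2L+1)\}\,d .
\]
Hence \eqref{eq:lstm} is exponentially ISS.\hfill$\square$

\section{Proof of Proposition \ref{prop:old}}\label{app:old}
Take $\Omega=\Xi$ and $\phi_a\equiv\bs_a$. Then $\Phi_j(z)\le\kappa z_c$, with $\kappa=\bs_o\bs_i/(1-\bs_f)$. Condition \eqref{eq:cell} holds with $\Lambda_c=\kappa^2P$ and the other multipliers zero, and it remains to find a diagonal $P\succ0$ with $\kappa^2U_c^TPU_c\prec P$.

Under \eqref{eq:old2}, take $P=I$. Under \eqref{eq:old3}, we have $\kappa|U_c|_\infty<1$. Under \eqref{eq:old1}, the first inequality gives $1-\bs_f>\bs_o/(1+\bs_o)$, and the second then gives $\kappa|U_c|_1<1$. In the last two cases the nonnegative matrix $G=\kappa\abs(U_c)$ has spectral radius less than one. Every such matrix admits a diagonal $P\succ0$ with $G^TPG\prec P$ \citep{rantzer}. Hence $|\kappa U_c\xi|_P\le|G\abs(\xi)|_P<|\xi|_P$ for $\xi\ne0$, as required.

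The constants of \citet{yoshihara} are defined by $h_{-1}=1$ and, for $m\ge0$,
\begin{align*}
w_a^{(m)}&=\abs(W_a)\mathbf 1+h_{m-1}\abs(U_a)\mathbf 1, &
\bs_a^{(m)}&=\sigma\big(\max\{0,\max_j(w_a^{(m)}+b_a)_j\}\big),\quad a\in\mathcal G,\\
\bs_c^{(m)}&=\tanh\big|w_c^{(m)}+\abs(b_c)\big|_\infty, &
h_m&=\bs_o^{(m)}\tanh\frac{\bs_i^{(m)}\bs_c^{(m)}}{1-\bs_f^{(m)}} .
\end{align*}
Suppose that an unforced trajectory satisfies $\limsup_k|\xi(k)|_\infty\le h_{m-1}$. Then \eqref{eq:lstm} gives $\limsup_k|x(k)|_\infty\le\bs_i^{(m)}\bs_c^{(m)}/(1-\bs_f^{(m)})$, and so $\limsup_k|\xi(k)|_\infty\le h_m$. By induction, $\Omega=\{\xi\in\Xi:|\xi|_\infty<h_{m-1}+\varepsilon\}$ is absorbing for every $m\ge0$ and $\varepsilon>0$. On this set, gate $a$ of the unforced network is bounded by the constant $\bs_a^{(m)}+\varepsilon|U_a|_\infty$. If \eqref{eq:old2} holds with the constants $\bs_a^{(m)}$, then for small $\varepsilon$ the enlarged constants are less than one and still satisfy it. The argument above applies with $P=I$.\hfill$\square$

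\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate. Assume (iv). Then $\lambda\ne0$, so every network in the class satisfies $\sum_a\lambda_a|U_a|_2^2<1$. Lemma~\ref{lem:sigmoid} and Theorem~\ref{thm:ISS}, with $P=I$ and $\Lambda_a=\lambda_aI$, give (i).

It remains to prove (iii)$\Rightarrow$(iv). Write $\Phi=\Phi_{\bar b}$, note that $\Phi(z)>0$ exactly when $z_c>0$, and define
\[
\mathcal S=\Big\{\frac{z\circ z}{\Phi(z)^2}:\ z\in\R_+^4,\ z_c>0\Big\},\qquad
\mathcal O=\{s\in\R^4:\ s_a<g_a^2\text{ for all }a\}.
\]
We show that (iii) implies
\begin{equation}\label{eq:disjoint}
\operatorname{conv}(\mathcal S)\cap\mathcal O=\emptyset,
\end{equation}
and that \eqref{eq:disjoint} implies (iv).

Suppose that $\mathcal O$ contains a convex combination, with weights $\pi_l>0$, of points of $\mathcal S$ generated by $z^{1},\dots,z^{m}$. Setting $n_l=\pi_l/\Phi(z^{l})^2$, we have
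\begin{equation}\label{eq:mix}
\sum_ln_l\,(z_a^{l})^2<g_a^2\sum_ln_l\,\Phi(z^{l})^2\qquad\text{for every }a .
\end{equation}
These inequalities are strict and homogeneous in $(n_l)$, so they also hold for some positive integers $n_l$. Take $n_x=\sum_ln_l$ cells, of which $n_l$ are of type $l$. Let $\xi^*$ and $\zeta_a$ be the vectors whose entries on the cells of type $l$ are $\Phi(z^l)$ and $z_a^l$, respectively. Set
\[
U_a=\frac{\zeta_a\,\xi^{*T}}{|\xi^*|_2^2}\quad\text{for every }a,\qquad b_a=\bar b_a\mathbf 1\quad\text{for }a\in\mathcal G .
\]
By \eqref{eq:mix}, $|U_a|_2=|\zeta_a|_2/|\xi^*|_2<g_a$, so the network belongs to $\mathcal N(g,\bar b)$. Let $x^*$ have the entry $(1+e^{\bar b_f+z_f^l})\,\sigma(\bar b_i+z_i^l)\tanh z_c^l$ on the cells of type $l$. Since $U_a\xi^*=\zeta_a$, the pair $(x^*,\xi^*)$ is a nonzero equilibrium of the unforced network. This contradicts (iii), and \eqref{eq:disjoint} follows.

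If \eqref{eq:disjoint} holds, the separation theorem gives $\lambda\ne0$ with $\lambda^Ts\ge\lambda^Ts'$ for all $s\in\mathcal S$ and $s'\in\mathcal O$. Each coordinate of $s'$ can tend to $-\infty$, hence $\lambda\in\R_+^4$. The supremum of $\lambda^Ts'$ over $\mathcal O$ is $\sum_a\lambda_ag_a^2>0$, and we rescale $\lambda$ so that it equals one. Then $\lambda^Ts\ge1$ on $\mathcal S$, which is the second inequality in (iv) for $z_c>0$. For $z_c=0$ that inequality is trivial.\hfill$\square$

\section{Proofs of Corollaries \ref{cor:separate} and \ref{cor:stacked}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:separate}]
For $s\in\R_+^4$ let
\[
\Gamma(s)=\sigma(\bar b_o+\sqrt{s_o})\,\sigma(\bar b_i+\sqrt{s_i})\,\big(1+e^{\bar b_f+\sqrt{s_f}}\big).
\]
This function is nondecreasing in each variable. By \eqref{eq:separate} and continuity, we can choose $g_a>|U_a|_2$ with $g_c\,\Gamma(g\circ g)<1$.

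Each factor of $\Gamma$ is log-concave. For the first two, this holds because $\log\sigma$ is concave and increasing. The logarithm of the third has derivative $\sigma(\bar b_f+q)/(2q)$, where $q=\sqrt{s_f}$. The latter decreases in $q$, because its logarithmic derivative is $(1+e^{\bar b_f+q})^{-1}-q^{-1}$ and $e^{\bar b_f+q}\ge e^{q-1}\ge q$. Thus $\Gamma^{-2}$ is convex, and so is the set
\[
\mathcal C=\{s\in\R_+^4:\ s_c\ge\Gamma(s)^{-2}\}.
\]
Let $s=(z\circ z)/\Phi_{\bar b}(z)^2\in\mathcal S$. Since $\Phi_{\bar b}(z)<1$, we have $z\circ z\le s$ entrywise, so that $\Phi_{\bar b}(z)\le\Gamma(z\circ z)z_c\le\Gamma(s)z_c$. Hence $\mathcal S\subseteq\mathcal C$. On the other hand, every $s\in\mathcal O\cap\R_+^4$ satisfies $s_c\Gamma(s)^2<g_c^2\,\Gamma(g\circ g)^2<1$, so $\mathcal C\cap\mathcal O=\emptyset$. This proves \eqref{eq:disjoint}, and therefore statements (iv) and (i) of Theorem~\ref{thm:exact}.
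\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stacked}]
The main step is the inequality
\begin{equation}\label{eq:sector}
\Phi_{\bar b}(z)\le\Gamma_0|z|_2\qquad\text{for all }z\in\R_+^4 .
\end{equation}
We use the elementary bound
\begin{equation}\label{eq:coth}
\coth^2q=1+\frac1{\sinh^2q}\ge\frac1{q^2}+\frac23,\qquad q>0 .
\end{equation}
It is trivial for $q^2\ge3$. For $q^2<3$ it follows from $\sinh^2q=\sum_{m\ge1}2^{2m-1}q^{2m}/(2m)!\le q^2/(1-q^2/3)$, which holds because consecutive coefficients of the series have ratio at most $1/3$.

To prove \eqref{eq:sector} we may assume $z_c>0$. Let $f_0=\sigma(\bar b_f)\ge1/2$ and $\kappa=\sigma(\bar b_i)/(1-f_0)$. Then $\Gamma_0=\sigma(\bar b_o)\kappa$ and
\[
\kappa\ge\frac1{2(1-f_0)}\ge2f_0\ge1 .
\]
Define
\[
\delta_f=\frac{\sigma(\bar b_f+z_f)-f_0}{1-f_0},\qquad
\delta_i=1-\frac{\sigma(\bar b_i)}{\sigma(\bar b_i+z_i)},\qquad
\omega=\frac{\sigma(\bar b_o+z_o)}{\sigma(\bar b_o)},
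\]
and $t=(1-\delta_f)(1-\delta_i)$, where $\delta_f,\delta_i\in[0,1)$. On $\R_+$ the function $\sigma$ is concave and at least $1/2$, and $\sigma'=\sigma(1-\sigma)$. Therefore
\begin{equation}\label{eq:deltas}
\delta_f\le f_0z_f,\qquad\delta_i\le\min\{z_i/2,\,1/2\},\qquad\omega\le1+z_o/2 .
\end{equation}
With this notation, \eqref{eq:Phib} reads $\Phi_{\bar b}(z)=\sigma(\bar b_o)\,\omega\tanh(\kappa t^{-1}\tanh z_c)$. Using \eqref{eq:coth} twice,
\[
\left(\frac{\Gamma_0\,\omega}{\Phi_{\bar b}(z)}\right)^2=\kappa^2\coth^2\Big(\frac{\kappa\tanh z_c}{t}\Big)\ge\frac{t^2}{z_c^2}+\frac23t^2+\frac23\kappa^2 .
\]
Since $\delta_i\le1/2$, we have $\frac14(1-\delta_f)^2\le\min\{t^2,\frac14\}\le\frac23t^2+\frac1{12}$. Since $\kappa\ge2f_0\ge1$, we also have $\frac23\kappa^2\ge f_0^2+\frac13$. Hence
\[
\left(\frac{\Gamma_0\,\omega}{\Phi_{\bar b}(z)}\right)^2\ge f_0^2+\frac{(1-\delta_f)^2}4+\frac{t^2}{z_c^2}+\frac14 .
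\]
The Cauchy--Schwarz inequality and \eqref{eq:deltas} now give
\[
\frac{\Gamma_0\,\omega}{\Phi_{\bar b}(z)}\,|z|_2\ge f_0z_f+\frac{1-\delta_f}2z_i+t+\frac{z_o}2
\ge\delta_f+(1-\delta_f)\delta_i+t+\frac{z_o}2=1+\frac{z_o}2\ge\omega ,
\]
which is \eqref{eq:sector}. Exponential ISS follows from Lemma~\ref{lem:sigmoid} and Theorem~\ref{thm:ISS}, with $P=I$ and $\Lambda_a=\Gamma_0^2I$.

To prove \eqref{eq:energy}, let $\zeta(k)\in\R^{4n_x}$ be the vector $U\xi(k)+Wu(k)$ with $b_c$ added to its third block. Apply Lemma~\ref{lem:rearr} to each cell $j$, with the triple of Lemma~\ref{lem:sigmoid}, taking as $z(k)$ the absolute values of the four entries of $\zeta(k)$ that drive the cell. Since $\chi_0=0$, induction gives $|x_j(k)|\le v_j(k)$ and $|\xi_j(k)|\le\eta_j(k)$. Let $Y=(\sum_{k=1}^T|\xi(k)|_2^2)^{1/2}$. By \eqref{eq:sector} and $\xi(0)=0$,
\[
Y\le\Gamma_0\Big(\sum_{k=0}^{T-1}|\zeta(k)|_2^2\Big)^{1/2}\le\Gamma_0|U|_2\,Y+\Gamma_0\Big(\sum_{k=0}^{T-1}\big(|Wu(k)|_2+|b_c|_2\big)^2\Big)^{1/2},
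\]
and \eqref{eq:energy} follows.

Finally, let $\nu>1/\Gamma_0$ and take one cell with $U_c=\nu$, $U_f=U_i=U_o=0$, and $b_a=\bar b_a$ for $a\in\mathcal G$. The map $h\mapsto\Phi_{\bar b}(0,0,\nu h,0)$ vanishes at $0$, has slope $\Gamma_0\nu>1$ there, and is less than one at $h=1$. It thus has a positive fixed point, which gives a nonzero equilibrium of the unforced network. This network is not ISS.
\end{proof}

\end{document}
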